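\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\title[Signed plans and Kantorovich potentials]
{Signed transport plans and the size of {K}antorovich potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Las}{\Lambda^*}
\newcommand{\fog}{f\oplus g}
\newcommand{\mn}{(\mu,\nu)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ #1.}

\begin{document}

\keywords{Optimal transport, constraint qualification, exact penalization, cyclical monotonicity, Sard's theorem}

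\begin{abstract}
L\'eonard's saddle-point approach to optimal transport rests on an abstract constraint qualification. We show that it holds exactly when the optimal plans cannot be improved by signed plans whose negative part is charged at a high enough rate. For the $p$-th power of a geodesic distance, this means that some Kantorovich potential is Lipschitz. We then find the sharp order of the rate which is needed, in a cube of $\R^d,$ for optimal plans with small displacement. There are four regimes, with a logarithm when $p=d.$ As by-products, we obtain sharp quantitative forms of Rockafellar's theorem near the identity and of Sard's theorem for $C^{1,1}$ functions of two variables.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In \cite{Leo11}, L\'eonard obtains a saddle point for the Monge-Kantorovich problem under a constraint qualification. To avoid deciding when it holds, he approximates the problem by allowing negative mass at a cost multiplied by $k.$ We ask when a finite $k$ already gives the exact value, and how large it must be. The first question turns out to be the constraint qualification itself (Theorem \ref{T1}), and for power costs it has a geometric answer (Theorem \ref{T2}). The second is answered by our main result, Theorem \ref{T3}.

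\subsection*{The transport problem and its constraint qualification}

Let $\mu,\nu$ be probability measures on Polish spaces $A,B$ and let $c:A\times B\to[1,\infty]$ be lower semicontinuous. The normalization $c\ge1$ is that of \cite{Leo11}. A \emph{plan} is a probability measure on $A\times B$ with marginals $\mu$ and $\nu.$ We always assume that
\[
V:=\min\Big\{\int c\,d\pi;\ \pi\textrm{ is a plan}\Big\}<\infty .
\]
Let $U_c$ be the completion of the space of restrictions to $\{c<\infty\}$ of the bounded continuous functions on $A\times B,$ for the norm $\|u\|_c=\sup|u|/c.$ This is a Banach lattice, and so is its dual $U_c'.$ Let $\YY_o\subset U_c$ consist of the sums $\fog(a,b)=f(a)+g(b)$ with $f,g$ bounded and continuous. Let $\XX$ be the topological dual of $\YY_o$ and $T:U_c'\to\XX$ the restriction map. The couple $\mn$ is an element of $\XX.$ Set
\[
\Las(x)=\sup\{\langle y,x\rangle;\ y\in\YY_o,\ y\le c\},\quad x\in\XX .
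\]
Kantorovich duality \cite[Thm 5.10]{Vil09} reads $\Las\mn=V.$

\begin{definition}
A \emph{multiplier} is a linear form $\omega$ on $\XX,$ not assumed to be continuous, such that $\omega\le\Las$ and $\omega\mn=V.$ The couple $\mn$ is \emph{qualified} if it has a multiplier.
\end{definition}

Since $\Las$ is sublinear, the multipliers are its algebraic subgradients at $\mn.$ Being qualified is therefore the condition $\mn\in\mathrm{dom}\,\partial\Las$ of \cite[Section 4]{Leo11}. It is observed there that the usual interior point criterion does not apply.

\subsection*{Signed plans}

For a real number $k\ge1,$ define
\begin{align*}
F_k(q)&=\|q^+\|+k\|q^-\|,&& q\in U_c',\\
\Las_k(x)&=\sup\{\langle y,x\rangle;\ y\in\YY_o,\ -kc\le y\le c\},&& x\in\XX .
\end{align*}
A \emph{signed plan} is any $q\in U_c'$ with $Tq=\mn.$ If $A,B$ are compact and $c$ is finite and continuous, it is simply a signed measure with marginals $\mu,\nu,$ and
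\[
F_k(q)=\int c\,dq^++k\int c\,dq^-.
\]

\begin{theorem}[{\cite[Section 6.2]{Leo11}}]\label{TL}
For all $x\in\XX,$
\[
\Las_k(x)=\min\{F_k(q);\ Tq=x\}.
\]
The minimum $V_k:=\Las_k\mn$ of $F_k$ over the signed plans increases to $V$ as $k\to\infty.$
\end{theorem}

\begin{definition}
The \emph{threshold} of $\mn$ is
\[
k^*\mn=\inf\{k\ge1;\ V_k=V\}\in[1,\infty].
\]
\end{definition}

The closest earlier results concern other notions of dual attainment. Beiglb\"ock, Goldstern, Maresch and Schachermayer \cite{BGMS09} show that a plan has measurable potentials if and only if it stays optimal when storage sites with suitable tolls are added. Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS12} characterize measurable attainment by a truncation of the cost. In both results the penalty is a function which may be chosen freely, and its size is not estimated. For bounded costs there are potentials bounded by $\sup c$ \cite[Remark 1.13]{Vil03}, so the threshold is at most of this order.

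\subsection*{The aim of the present paper}

Our first result holds for every cost as above.

\begin{theorem}\label{T1}
Every multiplier is continuous. For $k\ge1,$ there is a multiplier of norm at most $k$ if and only if $V_k=V.$ In particular, $\mn$ is qualified if and only if $k^*\mn<\infty.$
\end{theorem}

For continuous multipliers, the link with exact penalization is classical \cite{Bur91}. The point of the theorem is that nothing is gained by allowing algebraic ones.

Now let $A=B=X$ be a complete separable geodesic space. Its distance is written $|a-b|$ even if $X$ is not a vector space. Take
\begin{equation}\label{cost}
c(a,b)=1+|a-b|^p,\qquad p>1 .
\end{equation}
A \emph{potential} for a nonempty set $\Gamma\subset X\times X$ is a couple of functions $f,g:X\to\R$ such that
\[
f(a)+g(b)\le|a-b|^p\ \textrm{ everywhere, with equality on }\Gamma .
\]
The \emph{displacement} of $\Gamma$ is $\sup_\Gamma|a-b|.$ Both notions are applied to a plan through its support.

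\begin{theorem}\label{T2}
Let $\pi$ be an optimal plan for the cost \eqref{cost}.
\begin{enumerate}[(a)]
\item The couple $\mn$ is qualified if and only if $\pi$ has a Lipschitz potential. In this case the displacement of $\pi$ is finite.
\item In $X=\R^d,$ finite displacement implies qualification if $d=1$ or if $\supp\mu$ is convex.
\item In $X=\R^d$ with $d\ge2,$ there is an optimal plan of displacement $1$ whose marginals are not qualified.
\end{enumerate}
\end{theorem}

The need for finite displacement is easy to understand. Replacing $\delta_{(a,b)}$ by $\delta_{(a,m)}-\delta_{(m,m)}+\delta_{(m,b)}$ cuts a trip in two for a fee $k+1,$ which pays if the trip is long. Statement (c) says that an arbitrarily large fee may be worth paying although all the trips are short. The next theorem measures this effect. For $0<R\le D/2,$ set
\[
\Psi(R,D)=\begin{cases}
R^p&\textrm{if } d=1,\\
R^{p-d}D^d&\textrm{if } 2\le d<p,\\
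D^p/\log^p(D/R)&\textrm{if } d=p,\\
D^p&\textrm{if } d>p.
\end{cases}
\]

\begin{theorem}\label{T3}
Let $1\le R\le D/2,$ and let $X=[0,D]^d$ carry the Euclidean distance and the cost \eqref{cost}. Then
\[
\sup k^*\mn\asymp\Psi(R,D),
\]
where the supremum is over the couples having an optimal plan of displacement at most $R.$
\end{theorem}

Thus for $d>p$ a small displacement does not improve the classical bound $D^p$ at all. The lower bounds can be realized with smooth densities, see Remark \ref{smooth}.

For the quadratic cost the critical dimension is $2,$ and there are two consequences which do not mention signed plans. By Rockafellar's theorem \cite{Roc66}, a cyclically monotone set lies in the subdifferential of a convex function. If the set is close to the identity, how close to the identity can the subdifferential be chosen?

\begin{corollary}\label{C1}
For $0<\epsilon\le1/2,$ let $\rho_d(\epsilon)$ be the infimum of the numbers $\rho$ with the following property. Every cyclically monotone $\Gamma\subset[0,1]^d\times[0,1]^d$ of displacement at most $\epsilon$ is contained in $\partial\varphi$ for some convex $\varphi:\R^d\to\R$ such that $\partial\varphi$ has displacement at most $\rho.$ Then
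\[
\rho_1(\epsilon)\asymp\epsilon,\qquad
\rho_2(\epsilon)\asymp\frac1{\log(1/\epsilon)},\qquad
\rho_d(\epsilon)\asymp1\quad(d\ge3).
\]
\end{corollary}

\begin{corollary}\label{C2}
For $0<\epsilon\le1/2,$
\[
\sup_F\ \mathrm{Leb}\,F(\{|\nabla F|\le\epsilon\})\asymp\frac1{\log^2(1/\epsilon)},
\]
where $F$ ranges over the functions on $[0,1]^2$ with a $1$-Lipschitz gradient.
\end{corollary}

The qualitative facts behind these estimates are well known. Whitney \cite{Whi35} built a function which is not constant on an arc of critical points, and Section \ref{S5} is a variant of his construction. Besicovitch and Schoenberg \cite{BS61} proved that a function which is H\"older of order $2$ on a plane arc is constant. Bates \cite{Bat93} proved Sard's theorem at the endpoint regularity, which is $C^{1,1}$ in the plane. Yomdin's estimates of near-critical values \cite{Yom83} give only the bound $O(1)$ at this regularity. Arguments of Sard type are also used in weak KAM theory \cite{FFR09}. We are not aware of an earlier occurrence of the sharp logarithm, which comes from Lemma \ref{count}.

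\subsection*{Notation}
\begin{enumerate}[-]
\item The constants implied by $\lesssim,$ $\gtrsim$ and $\asymp$ depend only on $p$ and $d.$
\item The projections of $X\times X$ are $\pr_1,\pr_2.$ The canonical basis of $\R^d$ is $e_1,\dots,e_d.$
\item The conjugate of $f:X\to\R$ is $f^\circ(y)=\inf_x\{|x-y|^p-f(x)\}.$
\item Cyclical monotonicity refers to the cost $|a-b|^p;$ for $p=2$ it is the usual notion.
\end{enumerate}
We use two standard facts \cite{Rus96}, \cite[Thm 5.10]{Vil09}. The support of an optimal plan for \eqref{cost} is cyclically monotone. A set $\Gamma$ is cyclically monotone if and only if there are real functions $f_o$ on $\pr_1\Gamma$ and $g_o$ on $\pr_2\Gamma$ with
\begin{equation}\label{RR}
f_o(a)+g_o(b)\le|a-b|^p\ \textrm{ on }\pr_1\Gamma\times\pr_2\Gamma,\ \textrm{ with equality on }\Gamma .
\end{equation}

\section{The abstract constraint qualification}

This section contains the proof of Theorem \ref{T1}. It adapts the usual proof that positive linear forms on a Banach lattice are continuous.

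\begin{lemma}\label{auto}
Let $\omega$ be a linear form on $\XX$ with $\omega\le\Las.$ There exists $k\ge1$ such that
\begin{equation}\label{low}
\omega(T\ell)\ge-k\|\ell\|\quad\textrm{for all }\ell\ge0\textrm{ in }U_c'.
\end{equation}
For every such $k,$ we have $\omega\le\Las_k.$
\end{lemma}

\begin{proof}
Let $\ell\ge0.$ If $y\le c,$ then $\|y^+\|_c\le1,$ so that $\langle y,\ell\rangle\le\langle y^+,\ell\rangle\le\|\ell\|.$ Hence
\begin{equation}\label{up}
\omega(T\ell)\le\Las(T\ell)\le\|\ell\| .
\end{equation}
If \eqref{low} fails for all $k,$ there are $\ell_n\ge0$ with $\|\ell_n\|\le2^{-n}$ and $\omega(T\ell_n)\le-n.$ Put $\ell=\sum_{n\ge1}\ell_n.$ Applying \eqref{up} to $\ell-\ell_n\ge0$ gives $\omega(T\ell)\le1-n$ for all $n,$ which is impossible.

Finally, \eqref{low} and \eqref{up} give $\omega(Tq)\le F_k(q)$ for all $q\in U_c'.$ Theorem \ref{TL} then yields $\omega\le\Las_k.$
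\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We have $\Las_k\le\Las$ and $\Las_k(x)\le k\|x\|.$ By Lemma \ref{auto}, every multiplier is therefore continuous. A multiplier $\omega$ of norm at most $k$ satisfies \eqref{low}, whence $V=\omega\mn\le V_k\le V.$

Conversely, suppose that $V_k=V.$ As $\Las_k$ is sublinear and finite, the Hahn-Banach theorem gives a linear form $\omega\le\Las_k$ with $\omega\mn=V_k.$ It is a multiplier of norm at most $k.$
\end{proof}

\section{Powers of a geodesic distance}

From now on the cost is \eqref{cost}. We translate the threshold into a geometric quantity and prove parts (a) and (b) of Theorem \ref{T2}.

\subsection{The defect of a potential}

Any potential satisfies $f(x)+g(x)\le0$ for all $x.$

\begin{definition}
The \emph{defect} of a potential $(f,g)$ is $\sup_X(-f-g).$ We write $\kappa(\Gamma)$ for the infimum of the defects of the potentials for $\Gamma,$ with $\inf\emptyset=\infty.$
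\end{definition}

Note that $\kappa$ increases with $\Gamma.$

\begin{lemma}\label{pot}
Let $(f,g)$ be a potential for $\Gamma$ with defect at most $K\in(0,\infty).$
\begin{enumerate}[(a)]
\item We have $(1-2^{1-p})|a-b|^p\le K$ on $\Gamma,$ and
\begin{equation}\label{chain}
|g(x)-g(y)|\le n^{1-p}|x-y|^p+nK,\qquad x,y\in X,\ n=1,2,\dots
\end{equation}
\item The couple $(g^\circ,g^{\circ\circ})$ is a potential for $\Gamma$ with defect at most $K.$ Both functions are Lipschitz with constant $\lesssim K^{1-1/p}.$
\end{enumerate}
In the opposite direction:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item If $f$ is any $L$-Lipschitz function with $f(a)+f^\circ(b)=|a-b|^p$ on $\Gamma,$ then $\kappa(\Gamma)\le L^{p/(p-1)}.$
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$\ Proof of (a). If $m$ is a midpoint of $(a,b)\in\Gamma,$ then
\[
|a-b|^p=f(a)+g(b)\le[f(a)+g(m)]+[f(m)+g(b)]+K\le2^{1-p}|a-b|^p+K .
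\]
Also, $g(y)-g(x)\le|x-y|^p-f(x)-g(x)\le|x-y|^p+K$ for all $x,y.$ Cutting a geodesic into $n$ equal parts gives \eqref{chain}.

\step{Proof of (b)} We have $f\le g^\circ\le-g,$ so $(g^\circ,g)$ is a potential for $\Gamma$ with defect at most $K.$ Put $\rho=K^{1/p}.$ If $|a-b|=t\rho,$ then \eqref{chain} with $n=\lfloor t\rfloor+1$ gives $|g(a)-g(b)|\le2(t+1)K.$ Choose $t_p$ such that $t^p>2(t+1)$ for $t>t_p.$ In the infimum defining $g^\circ(a),$ the points $b$ with $|a-b|>t_p\rho$ do worse than $b=a$ and may be discarded. It follows that
\[
g^\circ(a')-g^\circ(a)\le p\,(t_p\rho+|a-a'|)^{p-1}|a-a'| .
\]
Subdividing geodesics, we see that $g^\circ$ is $p(t_p\rho)^{p-1}$-Lipschitz. Now apply the same argument to $(g^\circ,g)$ with the two variables exchanged.

\step{Proof of (c)} We have $f^\circ(x)+f(x)\ge\inf_{r\ge0}(r^p-Lr)\ge-L^{p/(p-1)}.$
\end{proof}

\subsection{The connection with the threshold}

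\begin{proposition}\label{link}
Let $\pi$ be an optimal plan and $\Gamma=\supp\pi.$ Then
\[
\kappa(\Gamma)-1\le k^*\mn\le\max(1,2\kappa(\Gamma)).
\]
\end{proposition}

\begin{proof}
Suppose that $V_k=V.$ There are bounded continuous $f_n,g_n$ such that
\[
-kc\le1+f_n\oplus g_n\le c,\qquad\int(c-1-f_n\oplus g_n)\,d\pi\to0 .
\]
Along a subsequence, $f_n\oplus g_n\to|a-b|^p$ on a set $\Gamma_o$ of full $\pi$-measure. Normalize $f_n$ to vanish at a fixed point. Then both sequences are pointwise bounded. Let $(f,g)$ be a cluster point for pointwise convergence. It is a potential for $\Gamma_o$ with defect at most $k+1;$ its measurability is not needed. Lemma \ref{pot}-b turns it into a continuous one, which is a potential for $\overline{\Gamma_o}\supset\Gamma.$ Hence $\kappa(\Gamma)\le k+1.$

Now let $K>\kappa(\Gamma)$ and take a Lipschitz potential $(f,g)$ with defect at most $K.$ Then
\[
f(a)+g(b)\ge-2K-f(b)-g(a)\ge-2K-|a-b|^p .
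\]
Let $f_n,g_n$ be the truncations of $f,g$ at the levels $\pm n.$ As in \cite{ST09}, $f_n\oplus g_n$ lies between $0$ and $\fog.$ So $-kc\le1+f_n\oplus g_n\le c$ with $k=\max(1,2K).$ By dominated convergence, $\int(1+f_n\oplus g_n)\,d\pi\to V,$ and therefore $V_k=V.$
\end{proof}

Theorem \ref{T2}-a follows from Theorem \ref{T1}, Proposition \ref{link} and Lemma \ref{pot}.

\begin{remark}
In \cite[Section 5.1]{Leo11}, a multiplier is attached to any finite plan with measurable potentials, by applying the Hahn-Banach theorem to a sublinear function with infinite values. This extension of the Hahn-Banach theorem fails in general \cite{AL74}, and it fails here. Take $X=\R,$ $p=2,$ and centered Gaussian marginals of variances $1$ and $4.$ The plan $b=2a$ has the integrable potential $(-a^2,b^2/2).$ Its displacement is infinite, so there is no multiplier. The sufficient conditions of optimality in \cite{Leo11} remain true, as they follow from the truncation argument of \cite{ST09}.
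\end{remark}

\subsection{Convex supports and the real line}

\begin{proposition}\label{convex}
Let $\Gamma\subset\R^d\times\R^d$ be cyclically monotone with displacement at most $R.$ If $\pr_1\Gamma$ is convex, or if $d=1,$ then $\kappa(\Gamma)\lesssim R^p.$
\end{proposition}

\begin{proof}
Take $f_o,g_o$ as in \eqref{RR}. For $a\in\pr_1\Gamma$ and $(a',b)\in\Gamma,$
\begin{equation}\label{incr}
f_o(a)-f_o(a')\le|a-b|^p-|a'-b|^p .
\end{equation}
The right-hand side is at most $p(R+|a-a'|)^{p-1}|a-a'|.$ If $\pr_1\Gamma$ is convex, subdivision shows that $f_o$ is $pR^{p-1}$-Lipschitz. With $r=|a-b|,$ we get $f_o(a)+g_o(b)\le pR^{p-1}(r+R)+R^p.$ Using this when $r\ge R,$ together with \eqref{RR}, gives
\[
f_o(a)+g_o(b)\le\psi(r):=\min\big(r^p,(2p+1)R^{p-1}r\big).
\]
The function $f(x)=\inf_{b\in\pr_2\Gamma}\{\psi(|x-b|)-g_o(b)\}$ dominates $f_o$ and is Lipschitz with constant $\lesssim R^{p-1}.$ Moreover $f^\circ\ge g_o.$ So Lemma \ref{pot}-c applies.

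If $d=1,$ cyclical monotonicity is equivalent to $(a-a')(b-b')\ge0$ for all $(a,b),(a',b')\in\Gamma.$ This says that $v=b-a$ is a $1$-Lipschitz function of $z=a+b$ on $\Gamma.$ Extend it to a $1$-Lipschitz function $v:\R\to[-R,R].$ The points $\frac12(z-v(z),z+v(z))$ form a cyclically monotone set which contains $\Gamma,$ has displacement at most $R,$ and projects onto $\R.$ The first case applies to it.
\end{proof}

For a plan of finite displacement in $\R^d,$ we have $\pr_1\supp\pi=\supp\mu.$ Theorem \ref{T2}-b follows.

\section{An upper bound for the threshold}

In this section $d\ge2.$ We bound $\kappa(\Gamma)$ by the measure of a set of nearly critical values, and then estimate this measure.

\subsection{Compressing a potential}

\begin{lemma}\label{compress}
Let $\Gamma$ have displacement at most $R,$ and let $f_o,g_o$ satisfy \eqref{RR}. If $Z\subset\R$ is the open $R^p$-neighborhood of the range of $f_o,$ then $\kappa(\Gamma)\le\mathrm{Leb}\,Z.$
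\end{lemma}

\begin{proof}
We may assume that $M=\mathrm{Leb}\,Z$ is finite. The function $\phi(t)=\mathrm{Leb}(Z\cap(-\infty,t])$ is nondecreasing and $1$-Lipschitz. Put $f=\phi(f_o)$ on $\pr_1\Gamma$ and $g=-\phi(-g_o)$ on $\pr_2\Gamma.$ Then
\[
f(a)+g(b)\le(f_o(a)+g_o(b))^+\le|a-b|^p .
\]
For $(a,b)\in\Gamma,$ the interval $(-g_o(b),f_o(a))$ has length $|a-b|^p\le R^p.$ It is thus contained in $Z,$ and equality holds. Extend $f$ by $0$ and $g$ by $-M.$ As $0\le f\le M$ and $-M\le g\le0,$ the sum is nonpositive at every new couple. We obtain a potential with defect at most $M.$
\end{proof}

\subsection{A counting lemma}

The critical case rests on the next lemma. The idea is that a function with distinct values must oscillate at every scale. The H\"older condition only allows it to do so across gaps, and there is not enough room for gaps at too many scales.

\begin{lemma}\label{count}
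Let $d\ge2,$ $n\ge1,$ $H\ge1$ and $E\subset\{0,\dots,2^n-1\}^d.$ Suppose that $\sigma:E\to\R$ satisfies
\[
1\le|\sigma(x)-\sigma(y)|\le H|x-y|_\infty^d\quad\textrm{for all distinct }x,y\in E .
\]
Then $\#E\lesssim H\,2^{nd}/n^d.$
\end{lemma}

\begin{proof}
Assume that $E\ne\emptyset.$ Let $\theta_j$ be the largest density of $E$ in a dyadic cube of side $2^j,$ so that
\[
1=\theta_0\ge\theta_1\ge\dots\ge\theta_n=2^{-nd}\#E .
\]
Put $\eta=1/(8d+8).$ We claim that
\begin{equation}\label{claim}
i<j\ \textrm{ and }\ \theta_i\le(1+\eta)\theta_j\quad\Longrightarrow\quad j-i\lesssim(H/\theta_j)^{1/d}.
\end{equation}
Granting this, group the indices $j$ according to the integer $h\ge0$ for which $(1+\eta)^h\le\theta_j/\theta_n<(1+\eta)^{h+1}.$ By \eqref{claim} and $H/\theta_j\ge1,$ the $h$-th group has $\lesssim(1+\eta)^{-h/d}(H/\theta_n)^{1/d}$ elements. Summing over $h$ gives $n\lesssim(H/\theta_n)^{1/d},$ which is the lemma.

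It remains to prove \eqref{claim}. Write $\theta=\theta_j,$ $s=2^i$ and $m=j-i.$

\step{Heavy cells} Take a dyadic cube of side $2^j$ in which $E$ has density $\theta.$ Split it into cells of side $s,$ indexed by $G=\{0,\dots,2^m-1\}^d.$ Call a cell \emph{heavy} if it contains at least $\theta s^d/2$ points of $E.$ The proportion $\beta$ of the other cells satisfies
\[
\theta\le(1-\beta)(1+\eta)\theta+\beta\theta/2,
\]
so $\beta\le2\eta.$ In each heavy cell $z$ choose a point $x_z\in E,$ and set $F(z)=s^{-d}\sigma(x_z).$ For heavy cells $z,z',$
\begin{equation}\label{holder}
|F(z)-F(z')|\le2^dH|z-z'|_\infty^d .
\end{equation}
On the cell $z,$ the function $\sigma$ stays within $Hs^d$ of $s^dF(z).$ For $t\in\R$ and $\tau>0,$ its values on all the heavy cells with $|F(z)-t|\le\tau$ thus lie in one interval of length $2(\tau+H)s^d.$ These values are $1$-separated, so there are at most $(2\tau+3H)s^d$ of them. Consequently,
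\begin{equation}\label{spread}
\#\{z\textrm{ heavy};\ |F(z)-t|\le\tau\}\le(4\tau+6H)/\theta .
\end{equation}

A \emph{gap} is a pair of heavy cells on a line of $G$ parallel to an axis, with no heavy cell between them. Its length $\ell\ge1$ is their distance in $G.$ The gaps on one line do not overlap, so
\begin{equation}\label{room}
\sum_{\mathrm{gaps}}\ell\le d\,2^{md}.
\end{equation}

\step{One scale} Put $\lambda=(32\,d\,2^dH/\theta)^{1/d}.$ Let $r$ be a power of $2$ with $\lambda\le r\le2^m,$ and let $\tau=\theta r^d/32.$ Since $\theta r^d\ge48H,$ the right-hand side of \eqref{spread} is at most $r^d/4.$

Choose a dyadic block of side $r$ in $G$ uniformly at random, and then two independent uniform cells $z,z'$ in it. For $0\le\alpha\le d,$ let $z^\alpha$ take its first $\alpha$ coordinates from $z'$ and the others from $z.$ Each $z^\alpha$ is uniform in $G,$ so all of them are heavy with probability at least $1-2\eta(d+1)=3/4.$ By \eqref{spread}, the probability that $z,z'$ are heavy and $|F(z)-F(z')|\le\tau$ is at most $1/4.$ Hence, with probability at least $1/2,$ all the $z^\alpha$ are heavy and
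\[
|F(z^\alpha)-F(z^{\alpha-1})|>\tau/d\quad\textrm{for some }1\le\alpha\le d .
\]
Let $I_\alpha$ be the row of $r$ cells of the block, in the direction $e_\alpha,$ which contains $z^{\alpha-1}$ and $z^\alpha.$ On the above event, add up \eqref{holder} over the gaps between these two cells. We get $\sum(\lambda\ell/r)^d>1$ for these gaps, and therefore
\[
\sum_{\alpha=1}^d\ \sum_{\mathrm{gaps\ in\ }I_\alpha}\min\big(1,(\lambda\ell/r)^d\big)\ge1 .
\]
The row $I_\alpha$ is uniform among $2^{md}/r$ disjoint rows. A given gap in the direction $e_\alpha$ thus lies in $I_\alpha$ with probability at most $r2^{-md}.$ Taking expectations,
\begin{equation}\label{onescale}
\frac12\le2^{-md}\sum_{\mathrm{gaps}}r\min\big(1,(\lambda\ell/r)^d\big).
\end{equation}

\step{Summing over the scales} For any $\rho>0,$ the sum of $r\min(1,(\rho/r)^d)$ over all powers $r$ of $2$ is at most $4\rho.$ Indeed, the terms with $r\le\rho$ contribute at most $2\rho,$ and so do the others because $d\ge2.$ Summing \eqref{onescale} and using \eqref{room}, we find at most $8d\lambda$ powers of $2$ in $[\lambda,2^m].$ There are at most $\lambda$ of them in $[2,\lambda).$ So $m\le(8d+1)\lambda,$ which proves \eqref{claim}.
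\end{proof}

\subsection{Nearly critical values}

\begin{proposition}\label{sard}
Let $d\ge2,$ $0<R\le D/2$ and $E\subset[0,D]^d.$ Suppose that $h:E\to\R$ satisfies
\[
|h(x)-h(y)|\le(|x-y|+R)^p,\quad x,y\in E .
\]
Then the $R^p$-neighborhood of $h(E)$ has measure $\lesssim\Psi(R,D).$
\end{proposition}

\begin{proof}
By scaling we may take $R=1.$ The oscillation of $h$ is $\lesssim D^p,$ which settles the case $d>p.$

Otherwise, let $E'\subset E$ be a maximal set on which the values of $h$ differ pairwise by more than $(\sqrt d+1)^p.$ The measure to be estimated is $\lesssim\#E'.$ Distinct points of $E'$ have distinct integer parts $\lfloor x\rfloor\in\mathbb{Z}^d.$ So $\#E'\le(D+1)^d,$ which settles the case $d<p.$

If $d=p,$ the function $\sigma(\lfloor x\rfloor)=h(x),$ $x\in E',$ satisfies the assumption of Lemma \ref{count} with $H=(3\sqrt d)^d$ and $2^{n-1}\le D<2^n.$ Hence $\#E'\lesssim D^d/\log^dD.$
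\end{proof}

\begin{proposition}\label{upper}
Let $d\ge1$ and $0<R\le D/2,$ and let $X$ be $[0,D]^d$ or $\R^d.$ Every cyclically monotone $\Gamma\subset[0,D]^d\times[0,D]^d$ of displacement at most $R$ satisfies $\kappa(\Gamma)\lesssim\Psi(R,D).$
\end{proposition}

\begin{proof}
Potentials restrict from $\R^d$ to the cube, so we may take $X=\R^d.$ For $d=1,$ use Proposition \ref{convex}. For $d\ge2,$ \eqref{incr} shows that $h=f_o$ satisfies the assumption of Proposition \ref{sard}. One concludes with Lemma \ref{compress}.
\end{proof}

\section{A lower bound for the threshold}\label{S5}

We build sets of displacement $1$ which determine their potentials and force them to be large. Then we complete the proofs of the results stated in the introduction.

\subsection{A rigid construction}

Let $d\ge2.$ For $j\ge0$ we define a vector $s^j\in[0,\infty)^d,$ the box $Q_j=\prod_\alpha[0,s^j_\alpha],$ a compact set $W_j\subset Q_j$ containing the corners $0$ and $s^j,$ and a function $u:W_j\to\{0,\dots,2^j\}$ with $u(0)=0$ and $u(s^j)=2^j.$

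Start from $s^0=e_1$ and $W_0=\{0,e_1\}.$ To go from $j$ to $j+1,$ let $\alpha\in\{1,\dots,d\}$ be congruent to $j+1$ modulo $d,$ and put
\[
w=2^{j/p},\qquad t=(s^j_\alpha+2w)e_\alpha,\qquad s^{j+1}=s^j+t .
\]
The boxes $Q_j$ and $Q_j+t$ are at distance $2w.$ We place a wall halfway between them and attach it to one corner of each:
\begin{align*}
M_j&=\{x\in Q_{j+1};\ x_\alpha=s^j_\alpha+w\},\\
P_j&=[s^j,s^j+we_\alpha]\cup M_j\cup[t-we_\alpha,t],\\
W_{j+1}&=W_j\cup P_j\cup(W_j+t).
\end{align*}
The set $P_j$ is polygonally connected. It meets $W_j$ only at $s^j,$ and $W_j+t$ only at $t.$ We may therefore extend $u$ by
\[
u=2^j\ \textrm{ on }P_j,\qquad u(x+t)=2^j+u(x)\ \textrm{ for }x\in W_j .
\]
Finally, let
\[
\Gamma_j=\{(a,b)\in W_j\times W_j;\ |a-b|\le1,\ u(a)-u(b)=|a-b|^p\}.
\]
These sets increase with $j,$ and $\Gamma_j$ contains the diagonal of $W_j.$ By induction, for each integer $0\le i<2^j,$ it also contains a couple $(a,b)$ with
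\begin{equation}\label{steps}
|a-b|=1,\qquad u(b)=i,\qquad u(a)=i+1 .
\end{equation}

\begin{lemma}\label{rigid}\
\begin{enumerate}[(a)]
\item We have $|u(x)-u(y)|\le|x-y|^p$ on $W_j.$ Hence $\Gamma_j$ is compact and cyclically monotone, and every probability measure on $\Gamma_j$ is an optimal plan for its marginals.
\item In any closed convex set $X\supset Q_j,$ we have $\kappa(\Gamma_j)\gtrsim2^j.$
\item For each $D\ge2,$ there is a $j$ such that $Q_j\subset[0,D]^d$ and $2^j\gtrsim\Psi(1,D).$
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$\ Proof of (a). The inequality holds on $W_0.$ Assume that it holds on $W_j.$ It then holds within each of the three pieces of $W_{j+1}.$ Let $x\in W_j.$
\begin{enumerate}[-]
\item If $y\in W_j+t,$ then $|u(x)-u(y)|\le2^{j+1}\le(2w)^p\le|x-y|^p.$
\item If $y\in[s^j,s^j+we_\alpha],$ then $u(y)=u(s^j)$ and $|x-y|\ge|x-s^j|,$ so the induction hypothesis applies.
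\item If $y$ is any other point of $P_j,$ then $|u(x)-u(y)|\le2^j=w^p\le|x-y|^p.$
\end{enumerate}
The case $x\in W_j+t,$ $y\in P_j$ is symmetric. The other assertions follow by taking $(f_o,g_o)=(u,-u).$

\step{Proof of (b)} We first show that any potential $(f,g)$ for $\Gamma_j$ satisfies
\begin{equation}\label{forced}
f=-g=u+\textrm{constant}\quad\textrm{on }W_j .
\end{equation}
Since $\Gamma_j$ contains the diagonal, $g=-f$ on $W_j,$ and so $|f(x)-f(y)|\le|x-y|^p$ there. As $p>1,$ the function $f$ is constant on each segment contained in $W_j.$ For $j=0,$ \eqref{forced} follows from $(e_1,0)\in\Gamma_0.$ The set $\Gamma_{j+1}$ contains $\Gamma_j$ and its translate by $(t,t).$ By induction, $f-u$ is thus constant on $W_j$ and on $W_j+t.$ It is also constant on $P_j,$ which meets both. This proves \eqref{forced}.

Now let $j\ge1,$ and keep the notation of the step from $j$ to $j+1.$ The wall $M_{j-1}$ is a full cross-section of $Q_j.$ It is orthogonal to an axis other than $e_\alpha,$ because $d\ge2.$ It therefore contains a point $x$ with $x_\alpha=s^j_\alpha,$ and $y=x+we_\alpha$ belongs to $M_j.$ We have
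\[
|x-y|^p=2^j,\qquad u(y)-u(x)=2^{j-1}.
\]
Fix an integer $n$ with $n^{1-p}\le1/4.$ If a potential for $\Gamma_{j+1}$ has defect at most $K,$ then \eqref{forced} and \eqref{chain} give $2^{j-1}\le2^{j-2}+nK.$ So $\kappa(\Gamma_{j+1})\ge2^{j-2}/n.$ For $\Gamma_0$ and $\Gamma_1,$ Lemma \ref{pot}-a gives $\kappa\ge1-2^{1-p}.$

\step{Proof of (c)} Let $L_m$ be the longest side of $Q_{md}.$ Each direction is used once in $d$ steps, so $L_{m+1}\le2L_m+2\cdot2^{(m+1)d/p}.$ For $m\ge1$ this gives
\[
L_m\le2^m\Big(1+2\sum_{i=1}^m2^{i(d/p-1)}\Big)\le
\begin{cases}
C\,2^m&\textrm{if }d<p,\\
C\,m2^m&\textrm{if }d=p,\\
C\,2^{md/p}&\textrm{if }d>p,
\end{cases}
\]
with $C=C(p,d).$ Take the largest $m$ for which the right-hand side is at most $D,$ and put $j=md.$ Then $2^j$ is at least a constant times $D^d,$ $(D/\log D)^d$ and $D^p$ respectively. If there is no such $m,$ then $D\lesssim1$ and we take $j=0.$
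\end{proof}

\subsection{Proofs of the main results}

Both $\kappa$ and $\Psi$ are homogeneous of degree $p$ under dilations. Apply Lemma \ref{rigid} with $D/R$ in place of $D,$ and dilate by $R.$ When $d=1,$ take instead the single couple $(R,0)$ and use Lemma \ref{pot}-a. Together with Proposition \ref{upper}, this gives for all $0<R\le D/2$
\begin{equation}\label{sharp}
\sup_\Gamma\kappa(\Gamma)\asymp\Psi(R,D).
\end{equation}
Here $X$ is $[0,D]^d$ or $\R^d,$ and $\Gamma$ ranges over the cyclically monotone subsets of $[0,D]^d\times[0,D]^d$ with displacement at most $R.$ The lower bound is reached by supports of optimal plans.

\begin{proof}[Proof of Theorem \ref{T3}]
Since $k^*\ge1,$ Proposition \ref{link} gives $\kappa/2\le k^*\le\max(1,2\kappa).$ Moreover $\Psi(R,D)\ge R^p\ge1.$ The result follows from \eqref{sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}-c]
Let $\pi_j$ be a probability measure with support $\Gamma_j,$ and set $\pi=3\sum_{j\ge1}4^{-j}\pi_j.$ The function $u$ is integrable for both marginals of $\pi.$ We have $u(a)-u(b)\le|a-b|^p$ for $a,b\in\bigcup_jW_j,$ with equality $\pi$-almost everywhere. So $\pi$ is optimal, and its displacement is $1.$ By Lemma \ref{rigid}-b, $\kappa(\supp\pi)=\infty.$ One concludes with Proposition \ref{link} and Theorem \ref{T1}.
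\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Take $p=2$ and $X=\R^d.$ Under the correspondence $f(x)=|x|^2-2\varphi(x),$ the relation $b\in\partial\varphi(a)$ reads $f(a)+f^\circ(b)=|a-b|^2.$

Let $K>\kappa(\Gamma).$ Lemma \ref{pot}-b gives a potential $(f,f^\circ)$ for $\Gamma$ with defect at most $K,$ where $f$ is a conjugate. Thus $\varphi$ is convex and $\Gamma\subset\partial\varphi.$ As $(f,f^\circ)$ is also a potential for $\partial\varphi,$ Lemma \ref{pot}-a shows that $\partial\varphi$ has displacement at most $\sqrt{2K}.$

Conversely, suppose that $\partial\varphi$ contains $\Gamma$ and has displacement at most $\rho.$ Then $f$ is $2\rho$-Lipschitz, and $\kappa(\Gamma)\le4\rho^2$ by Lemma \ref{pot}-c. With \eqref{sharp}, we obtain $\rho_d(\epsilon)^2\asymp\Psi(\epsilon,1).$
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
On $\{|\nabla F|\le\epsilon\}$ we have
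\[
|F(x)-F(y)|\le\epsilon|x-y|+|x-y|^2/2\le(|x-y|+\epsilon)^2 .
\]
The upper bound is therefore Proposition \ref{sard} with $p=d=2.$

For the lower bound, take $j$ as in Lemma \ref{rigid}-c with $D=1/\epsilon.$ On $\epsilon W_j,$ the function $h(x)=\epsilon^2u(x/\epsilon)$ satisfies $|h(x)-h(y)|\le|x-y|^2$ and $0\le h\le2.$ By Whitney's extension theorem \cite[Chapter VI, Thm 4]{Ste70}, it extends to a function $F$ on $\R^2$ whose gradient vanishes on $\epsilon W_j$ and is $C$-Lipschitz, for an absolute constant $C.$ On the segments $[\epsilon a,\epsilon b]$ given by \eqref{steps}, we have $|\nabla F|\le C\epsilon.$ Their images under $F$ cover $[0,\epsilon^22^j].$ Since $\epsilon^22^j\gtrsim\log^{-2}(1/\epsilon),$ the function $F/C$ gives the lower bound.
\end{proof}

\begin{remark}[Smooth densities]\label{smooth}
The lower bound does not depend on the marginals being singular. Take finitely many distinct couples $(a_i,b_i)\in\Gamma_j$ and $0<t<1/2.$ Put $v_i=b_i-a_i,$ $a_i'=a_i+tv_i$ and $b_i'=b_i-tv_i.$ By strict convexity,
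\[
|b_l-a_i|^p\le t|v_i|^p+(1-2t)^{1-p}|b_l'-a_i'|^p+t|v_l|^p,
\]
with equality only if $v_i=v_l=b_l-a_i,$ that is, if $i=l.$ Hence the numbers
\[
f_i=(1-2t)^{p-1}\big(u(a_i)-t|v_i|^p\big),\qquad
g_l=(1-2t)^{p-1}\big(-u(b_l)-t|v_l|^p\big)
\]
satisfy $f_i+g_l\le|b_l'-a_i'|^p,$ with equality exactly when $i=l.$ In particular the $a_i'$ are distinct, and so are the $b_i'.$

Let $\xi_i$ be the gradient of $|\cdot|^p$ at $b_i'-a_i'.$ For small $z,$ set
\[
f(a_i'+z)=f_i-\xi_i\cdot z,\qquad g(b_i'+z)=g_i+\xi_i\cdot z.
\]
On small enough balls, $\fog\le|a-b|^p,$ with equality at the couples $(a_i'+z,b_i'+z).$ The plan which translates a small smooth bump from each $a_i'$ to $b_i'$ is thus optimal, and its displacement is at most $1.$

Now let the couples become dense in $\Gamma_j$ and let $t\to0.$ By Lemma \ref{pot}-b and Ascoli's theorem, the lower limit of $\kappa$ along these plans is at least $\kappa(\Gamma_j).$ The same argument applies to a single couple when $d=1.$ After a translation and a slight contraction to fit in the cube, we see that Theorem \ref{T3} remains true when $\mu$ and $\nu$ are required to have smooth densities.
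\end{remark}

\end{document}
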